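# The regret of the exact leader on exp-concave cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Hazan, Agarwal and Kale (Mach. Learn. 69:169–192, 2007) obtained regret $O(\log T)$ for exp-concave cost functions with bounded gradients by replacing each function with a paraboloid and following the leader of the paraboloids. We ask what happens when the replacement is omitted, so that the player minimizes the costs she has actually observed.

We show that the regret becomes polynomial in $T$. On an interval, the worst-case regret of FOLLOW THE LEADER is $\Theta(T^{1/3})$, and it is $\Theta(T^{1/(r+2)})$ if the first $r$ derivatives are bounded. Regularization does not restore logarithmic regret. The best sequence of convex regularizers chosen before the game attains $\Theta(T^{1/3})$ on an interval, and $T^{1/(2r+1)}$, up to a logarithmic factor, with $r$ bounded derivatives.

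In every dimension $n\ge2$, the best such sequence attains $\Theta(\sqrt T)$ for bounded gradients, as it would with no curvature at all. Without a regularizer the regret is $\Omega(T^{6/11})$, which is worse than that of gradient descent.

**Keywords** Online learning · Regret minimization · Follow the leader · Exp-concavity · Lower bounds

## 1 Introduction

In *online convex optimization* (Zinkevich 2003), a player repeatedly picks a point of a convex set and pays the value there of a convex function that is revealed afterwards. Her *regret* is her total payment minus that of the best fixed point. The simplest rule, FOLLOW THE LEADER (FTL), picks a point that minimizes the sum of the past cost functions.

Hazan et al. (2007) prove two theorems about this rule. Their Theorem 5 gives logarithmic regret for *ridge functions* $f_t(\mathbf x)=g_t(\mathbf v_t^\top\mathbf x)$ with $\mathbf v_t$ bounded, $|g_t'|\le b$ and $g_t''\ge a>0$. Their Theorem 6 covers all exp-concave functions with bounded gradients, but it changes the algorithm. FOLLOW THE APPROXIMATE LEADER (FTAL) first replaces each $f_t$ by a quadratic lower bound, to which Theorem 5 applies.

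The approximation makes the algorithm fast and the analysis possible. Is it also needed for the regret bound? One might expect not, since it throws away information and curvature. Moreover, the two hypotheses are close. On an interval the first says $\min f''\ge\alpha\max (f')^2$, with $\alpha=a/b^2$. Exp-concavity says $f''(x)\ge\alpha f'(x)^2$ at each point $x$.

We show that the approximation is essential, and we determine the price of omitting it. An exp-concave function can be steep in one place and constant in another. An adversary can therefore charge the player a constant amount in a small region, and then lead her to a fresh region where the functions just used have no curvature. Leading her takes time, because the functions that move her also have curvature. The balance between these two effects gives the exponents.

### 1.1 Earlier work on leaders

The study of FTL and its perturbations goes back to Hannan (1957); see also Kalai and Vempala (2005). Logarithmic regret is known under strong convexity and related conditions (Merhav and Feder 1992; Cesa-Bianchi and Lugosi 2006). It is also known for linear costs on curved sets, when the average cost vector stays away from zero (Huang et al. 2017).

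For independent, identically distributed exp-concave costs, minimizing the observed costs works well. The excess risk after $T$ samples is $O(n/T)$ up to a logarithm (Koren and Levy 2015; Mehta 2017). Our results show that this has no adversarial counterpart.

The closest earlier result concerns portfolio selection. Van Erven et al. (2020) conjectured that the leader regularized by the logarithmic barrier has optimal regret. Zimmert et al. (2022) refuted this with a lower bound of order $2^n\log T\log\log T$. The idea of steering the player through places where earlier costs left little curvature is present in their construction. Their bound concerns one regularizer and unbounded gradients, and it is polylogarithmic in $T$. Ours are polynomial, hold with bounded gradients in dimensions one and two, and cover all convex regularizers chosen in advance. Regularizers that depend on the observed costs, such as that of Jézéquel et al. (2022), are outside this class.

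The exponents $1/3$ and $1/2$ also occur in the lower bounds of Hazan et al. (2014) for logistic regression. There they describe horizons that are short compared with the inverse exp-concavity constant. Here that constant is fixed and $T\to\infty$.

## 2 Preliminaries

### 2.1 Leaders and regularized leaders

The feasible set is $\mathcal P=[-1,1]^n$. We write $F_t=f_1+\dots+f_t$, with $F_0=0$. The regret is $\sum_{t\le T}f_t(\mathbf x_t)-\min_{\mathcal P}F_T$. FOLLOW THE REGULARIZED LEADER (FTRL; see McMahan 2017) plays

$$\mathbf x_t\in\arg\min_{\mathbf x\in\mathcal P}\;F_{t-1}(\mathbf x)+\rho_t(\mathbf x).$$

The regularizers $\rho_1,\dots,\rho_T$ are arbitrary proper, lower semicontinuous convex functions on $\mathcal P$, chosen before the game. They may depend on $T$ and on the class of cost functions, and they may take the value $+\infty$. FTL is the case $\rho_t=0$.

Ties are broken by any deterministic rule. An adversary who looks at $\mathbf x_t$ before choosing $f_t$ therefore produces a sequence that could have been fixed in advance.

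For FTL, telescoping gives the standard identity

$$\text{Regret}=\sum_{t=1}^T\Delta_t,\qquad \Delta_t\triangleq F_t(\mathbf x_t)-F_t(\mathbf x_{t+1})\ge0. \tag{1}$$

### 2.2 Notation and definitions

A function $f$ is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave. For an integer $r\ge1$, let $\mathcal F_r$ be the class of $\alpha$-exp-concave functions in $C^{\max(r,2)}(\mathcal P)$ whose partial derivatives of orders $1,\dots,r$ are at most $G$ in absolute value. Thus $\mathcal F_1$ is the usual class with bounded gradients.

We write $\text{Regret}_T$ for the worst case over the class. The constants $c,C>0$, and those in asymptotic notation, depend only on $n,r,\alpha,G$.

Multiplying all costs and regularizers by $\lambda>0$ changes $(\alpha,G)$ to $(\alpha/\lambda,\lambda G)$ and multiplies the regret by $\lambda$. Hence a lower bound for one pair $(\alpha,G)$ gives a lower bound for every pair. We build our cost functions from

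$$\varphi(u)=u+u^2 .$$

On $[-\frac12,4]$ the function $e^{-2\varphi/81}$ is concave and nonincreasing. So $\varphi(u(\mathbf x))$ is $\frac2{81}$-exp-concave whenever $u$ is convex with values in this interval, as it will be in every use below.

Finally, $u_+=\max(u,0)$ and $Q=[-\frac12,\frac12]^n$.

### 2.3 Summary of our results

**Table 1** Worst-case regret on exp-concave costs. The first row is due to Hazan et al. (2007). The notation $\tilde\Theta$ hides one factor of $\log T$ in the upper bound.

| Algorithm | $n=1$, class $\mathcal F_1$ | $n=1$, class $\mathcal F_r$ | $n\ge2$, class $\mathcal F_1$ |
|---|---|---|---|
| FTAL | $O(\log T)$ | $O(\log T)$ | $O(\log T)$ |
| FTRL, best regularizers | $\Theta(T^{1/3})$ | $\tilde\Theta(T^{1/(2r+1)})$ | $\Theta(\sqrt T)$ |
| FTL | $\Theta(T^{1/3})$ | $\Theta(T^{1/(r+2)})$ | $\Omega(T^{6/11})$ |

The $O(\sqrt T)$ upper bound is standard. To our knowledge, all other bounds in the last two rows are new.

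All the lower bounds use infinitely differentiable ridge functions. Thus the hypothesis $g''\ge a$ in Theorem 5 of Hazan et al. (2007) cannot be weakened to $g''\ge\alpha (g')^2$, however many derivatives are bounded.

## 3 The leader on an interval

### 3.1 Upper bounds

In this section $n=1$, and $D=2$ is the length of $\mathcal P$.

**Theorem 1** *On $\mathcal F_1$,*

$$\text{Regret}_T(\text{FTL})\le72\left(\frac{GDT}{\alpha^2}\right)^{1/3}+12GD(1+\log T).$$

*On $\mathcal F_r$ with $r\ge2$, FTL has regret $O(T^{1/(r+2)})$, and FTRL with $\rho_t(x)=\lceil T^{1/(2r+1)}\rceil x^2$ has regret $O(T^{1/(2r+1)}\log T)$.*

We first decompose (1) by slope and width. By symmetry it suffices to treat the iterations with $x_{t+1}<x_t$. On $(x_{t+1},x_t)$ we have $F_{t-1}'\le0\le F_t'\le G$. For $h>0$, define the interval

$$J_t(h)=\{x\in(x_{t+1},x_t):h<F_t'(x)\le2h\},$$

and let $N(h,w)$ count the iterations with $|J_t(h)|>w$. Since $\Delta_t=2\int_0^G|J_t(h)|\,dh$,

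$$\sum_{t:\,x_{t+1}<x_t}\Delta_t=2\int_0^G\!\!\int_0^DN(h,w)\,dw\,dh. \tag{2}$$

Fix $h$ and $w$. For each counted iteration choose $J_t=[a_t,a_t+w]\subset J_t(h)$, and let $c_t$ be its midpoint. Then

$$F_{t-1}'\le0\ \text{ and }\ F_t'>h\ \text{ on }J_t,\qquad f_t'>h\ \text{ on }[a_t,1]. \tag{3}$$

Exp-concavity gives

$$\alpha\sum_{s\le t}\int_{J_t}(f_s')^2\le\int_{J_t}F_t''\le h. \tag{4}$$

We bound $N$ in two ways. The first says that the adversary runs out of room. Its coloring step resembles the eluder argument of Russo and Van Roy (2013).

**Lemma 2** *We have $N(h,w)\le 4D/(\alpha hw^2)$. If $r\ge2$ and $\ell=h^{1/(r-1)}$, then also*

$$N(h,w)\le C\,\frac{1+(\log(\ell/w))_+}{hw\max(w,\ell)}.$$

*Proof* Divide $\mathcal P$ into cells of length $w/2$. There are at most $2D/w$ complete cells, and each $J_t$ contains one. If $k$ of the intervals contain the same cell, then (3) and (4), applied to the last of them, give $\alpha kh^2w/2\le h$. This proves the first bound, and hence the second when $w\ge\ell$.

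For the remaining case, let $c_0=r(2G)^{-1/(r-1)}$. Suppose that $f\in\mathcal F_r$ satisfies $|f'|\le2^{-r}h$ on an interval $Z$ of length $\zeta\le c_0\ell$. Let $x$ lie to the right of $Z$, at distance at most $\zeta/r$. The points $x-i\zeta/r$ for $1\le i<r$ belong to $Z$. The finite difference of $f'$ of order $r-1$ and step $\zeta/r$ is at most $G(\zeta/r)^{r-1}\le h/2$ in absolute value. Therefore

$$|f'(x)|\le2^{r-1}\cdot2^{-r}h+h/2=h. \tag{5}$$

For counted iterations $s<t$, say that $s$ *sees* $t$ if $|f_s'(c_t)|>2^{-r}h$. By monotonicity this inequality then holds on half of $J_t$. By (4), each $t$ is seen by at most $k=2\cdot4^r/(\alpha hw)$ iterations, and $k\ge1$ if any iteration is counted.

Greedy coloring splits the counted iterations into at most $k+1$ classes, within which no iteration sees another. Split each class into $O(1/\ell)$ groups whose midpoints span a length of at most $c_0\ell$.

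Let $s_1<\dots<s_m$ be a group with $m\ge2$, and let $Z_i$ be the convex hull of $\{c_{s_l}:l>i\}$. For $1\le i<m$ we have $|f_{s_i}'|\le2^{-r}h$ on $Z_i$. By (3) and (5), the point $c_{s_i}$ lies to the right of $Z_i$, at distance at least $\max(w/2,|Z_i|/r)$. Hence

$$c_0\ell\ge|Z_0|\ge\frac w2\left(1+\frac1r\right)^{m-2}.$$

Each group thus has $O(1+(\log(\ell/w))_+)$ members, and there are $O(1/(hw\ell))$ groups. □

For $r=1$, Lemma 2 and the bound $N\le T$ give only $O(\sqrt T)$. The next lemma supplies the missing constraint, which is that the adversary also runs out of time. Bringing the leader back to a place builds up opposing slopes, and these force curvature everywhere.

**Lemma 3** $\;N(h,w)\le\sqrt{T/(\alpha hw)}+2D/w+1$.

*Proof* Let $U_t=\sum_{s\le t}(f_s')_+$ and $W_t=\sum_{s\le t}(-f_s')_+$, so that $F_t'=U_t-W_t$. Both are nondecreasing in $t$. As functions of $x$, $U_t$ is nondecreasing and $W_t$ is nonincreasing.

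List the counted iterations as $t_1<\dots<t_N$, and abbreviate $a_{t_i},c_{t_i}$ to $a_i,c_i$. Our potential is

$$y_i\triangleq W_{t_i}(c_i)=W_{t_i-1}(c_i).$$

By (3),

$$y_i\ge U_{t_i-1}(c_i),\qquad U_{t_i}(a_i)>W_{t_i}(a_i)+h\ge y_i+h. \tag{6}$$

Suppose $i<j$ and $c_j\ge a_l$ for all $i\le l<j$. Then

$$y_j\ge U_{t_j-1}(c_j)\ge U_{t_i}(a_i)+\sum_{i<l<j}f_{t_l}'(c_j)\ge y_i+(j-i)h. \tag{7}$$

If instead $c_{i+1}<a_i$, then $y_{i+1}\ge y_i$ by the monotonicity of $W$. So the sequence $y_i$ is nondecreasing.

Partition $\{1,\dots,N\}$ into runs, working backwards from $N$. A run that ends at $j$ begins at the smallest $i$ such that $c_j\ge a_l$ for all $i\le l<j$. If $i>1$, the preceding run ends at $i-1$, and $c_{i-1}=a_{i-1}+w/2>c_j+w/2$. There are therefore at most $2D/w+1$ runs. Summing (7) over the runs gives

$$y_N\ge(N-2D/w-1)\,h.$$

Finally, (6) gives $U_{t_N}\ge y_N$ on all of $J_{t_N}$. By Cauchy–Schwarz, $\sum_{s\le t_N}(f_s')^2\ge y_N^2/T$ there. Now (4) gives $y_N\le\sqrt{Th/(\alpha w)}$. □

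*Proof of Theorem 1* Let $B(h,w)$ be the bound of Lemma 2. For $w\le D$, the two lemmas and $N\le T$ give

$$N(h,w)\le\min\Big\{T,\frac{3D}w\Big\}+\min\Big\{\sqrt{\frac T{\alpha hw}},\,B(h,w)\Big\}. \tag{8}$$

By (1), (2) and symmetry, the regret is at most four times the integral of the right side. The first term contributes at most $12GD(1+\log T)$.

Let $r=1$. Split the $w$-integral of the second term at $w_0=(D^2/(\alpha hT))^{1/3}$. It is at most

$$2\sqrt{\frac{Tw_0}{\alpha h}}+\frac{4D}{\alpha hw_0}=6(DT)^{1/3}(\alpha h)^{-2/3}.$$

Integrating over $h\le G$ and multiplying by four proves the first claim.

Let $r\ge2$. Substitute $w=\tau e^\beta$ and $\ell=\tau e^\gamma$, with $\tau=T^{-1/(r+2)}$. The integral of the second term is at most

$$\frac C\tau\iint_{\mathbb R^2}\min\Big\{e^{(\beta+(r-1)\gamma)/2},\ (1+|\beta-\gamma|)\,e^{-\max(\beta,\gamma)}\Big\}\,d\beta\,d\gamma .$$

Put $M=\max(|\beta|,|\gamma|)$. If $\max(\beta,\gamma)\ge M/(2r)$, the second entry is at most $(1+2M)e^{-M/(2r)}$. Otherwise $\beta+(r-1)\gamma\le-M/2$, and the first entry is at most $e^{-M/4}$. The integral converges, so the regret is $O(1/\tau)$.

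For FTRL, put $\tau=T^{-1/(2r+1)}$ and $\mu=\lceil1/\tau\rceil$. The algorithm is FTL preceded by $\mu\le T$ fictitious iterations with the $\frac12$-exp-concave cost $x^2$. Its regret is at most $\mu$ plus the sum of $\Delta_t$ over the real iterations. In those iterations the cumulative cost has second derivative at least $2\mu$, so only widths $w\le h/\mu$ occur.

Use (8) with horizon $2T$, and substitute $\ell=\tau e^\gamma$ and $w=(h/\mu)e^{-\beta}$ with $\beta\ge0$. The second term contributes at most

$$\frac C\tau\iint_{\beta\ge0}(1+\log T+\beta+|\gamma|)\min\big\{e^{(r-1)\gamma-\beta/2},\,e^{-\gamma}\big\}\,d\beta\,d\gamma .$$

The minimum decays exponentially in $\beta+|\gamma|$, so this is $O(\tau^{-1}\log T)$. □

### 3.2 Lower bounds

**Theorem 4** *Let $r\ge1$ and let $T$ be sufficiently large. On $\mathcal F_r$,*

$$\text{Regret}_T(\text{FTL})\ge cT^{1/(r+2)},$$

*and for every sequence of regularizers,*

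$$\text{Regret}_T(\text{FTRL})\ge cT^{1/(2r+1)}.$$

The basic step pushes the player across a short interval with small slopes, and then charges her with one large slope in the opposite direction. The regularizers could be designed to anticipate any given schedule of pushes, so we choose the schedule by averaging.

**Lemma 5** *Let $J=[c-w,c+w]$, let $hw\le\frac1{16}$, and let $1/\varepsilon\ge16$ be an integer. Consider a block of $2/\varepsilon$ iterations. In the $i$-th, the player picks $z_i$ to minimize $\Psi_i$ plus the earlier costs of the block, over an interval containing $J$. Assume the following.*

- *Each $\Psi_i$ is convex and fixed before the block. Its subgradients in the interior of $J$ are within $h/32$ of a number $p_i$.*
- *For each $s\in[-\varepsilon h,0]\cup\{h\}$, the adversary has a convex cost $g_s$ equal to $\varphi(s(z-c))$ on $J$.*

*Then the adversary can make the player pay at least $hw/2$, using $g_h$ at most once and otherwise slopes $s$ of total absolute value at most $2h$.*

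*Proof* For $\xi\in[0,1]$, let $\sigma_i=(\varepsilon i-\xi)_+$. Call $i$ *risky* if $|p_i-h\sigma_{i-1}|\le3h/64$, and let $S$ be the sum of $\sigma_i-\sigma_{i-1}$ over the risky $i$.

The indices with $\sigma_{i-1}=0$ contribute at most $\varepsilon$ to $S$. For uniform $\xi$, a given $i$ is risky with $\sigma_{i-1}>0$ with probability at most $3/32$. Thus $\mathbf E[S]\le\varepsilon+3/16\le1/4$. Fix $\xi$ with $S\le1/4$.

In iteration $i$, if $z_i\ge c+w$, present $g_h$ and then $g_0$ for the rest of the block. Otherwise present $g_s$ with $s=-h(\sigma_i-\sigma_{i-1})$; call this a push.

On $J$, the derivative of the sum of the first $i-1$ pushes is within $2w\sum s^2\le4\varepsilon h^2w\le h/64$ of $-h\sigma_{i-1}$. So, as long as $g_h$ has not been used, $z_i$ can be interior to $J$ only if $i$ is risky.

Convexity gives $g_s(z)\ge s(z-c)$. A push therefore costs at least $|s|w$ if the iteration is not risky, and at least $-|s|w$ if it is. The cost $g_h$ is at least $hw$ when used, and $g_0\ge0$. If $g_h$ is used, the total is at least $hw(1-S)$. If not, it is at least $hw(\sigma_{2/\varepsilon}-2S)\ge hw/2$. □

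To apply Lemma 5, we need the regularizers to be nearly linear on $J$.

**Lemma 6** *Consider several windows, each with the same number of iterations, in which every $\rho_t$ is convex and $\mu$-Lipschitz on $[-\frac12,\frac12]$. Window $j$ has an interval $J_j$ of length $2w$ centered at $c_0+d_j$, where $d_j$ is fixed and $J_j\subset(-\frac12,\frac12)$ for all $c_0\in[0,\frac14]$.*

*Call an iteration of window $j$* flat *if the subgradients of $\rho_t$ in the interior of $J_j$ differ by at most $h/64$. Call a window* usable *if at least half of its iterations are flat. If $4096\mu w\le h$, then for some $c_0$ at least half of the windows are usable.*

*Proof* The second derivative of $\rho_t$ on $(-\frac12,\frac12)$ is a measure of mass at most $2\mu$. For uniform $c_0$, the expected mass of $J_j$ is at most $16\mu w$. By Markov's inequality, an iteration fails to be flat with probability at most $1/4$. Choose $c_0$ for which at most a quarter of all the iterations fail. □

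The next lemma gives both parts of Theorem 4.

**Lemma 7** *Let $K\ge16$ be an integer, $\ell=1/(16K)$, $h=\ell^{r-1}$ and $0<w\le\ell$. Suppose that $\rho_t$ is $\mu$-Lipschitz on $Q$ in at least $1/(hw\ell^2)$ iterations, where $4096\mu w\le h$. Then some sequence of costs forces regret at least $K/2048-4\mu$. The costs belong to $\mathcal F_r$, with $\alpha$ and $G$ depending only on $r$.*

*Proof* We use only the iterations named in the hypothesis. Whenever no cost is specified, the cost is zero.

*The costs.* Fix a $C^\infty$ convex function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Let

$$u_c(x)=\ell\left[\psi\Big(\frac{x-c}\ell+2\Big)-\psi(2)\right].$$

This function equals $x-c$ for $x\ge c-\ell$, and it is constant for $x\le c-2\ell$. A *hit* at $c$ is the cost $\varphi(hu_c(x))$. A *tilt* of slope $s$ at $c$ is the cost $\varphi(s(x-c))$, where $|s|\le\ell h$. Because $h=\ell^{r-1}$, the first $r$ derivatives of these costs are bounded in terms of $r$.

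*The schedule.* Put $\varepsilon=\ell$ and $k=\lfloor1/(256hw)\rfloor\ge1/(512hw)$. There are $K$ phases. Phase $j$ uses the point $c_j=c_0-3j\ell$ and the interval $J_j=[c_j-w,c_j+w]$. All hits of earlier phases are constant on $J_j$. Write $F$ for the current cumulative cost. The phase has two parts.

1. *Reset.* Present $3k/\varepsilon$ equal tilts at $c_j$, chosen so that afterwards $F'(c_j)=-\mu$.
2. *Window.* Take the next $4k/\varepsilon$ iterations. If this window is usable, play $k$ blocks of Lemma 5 in its flat iterations, with the hit at $c_j$ as $g_h$ and tilts at $c_j$ as the other costs.

Choose $c_0$ by Lemma 6. The schedule takes $7kK/\varepsilon\le1/(hw\ell^2)$ iterations.

*The tilts stay small.* Let $E$ be the sum of the tilts presented so far. It is a quadratic with $E''=2\sum s^2$. We show by induction that every reset has total slope at most $3kh$ in absolute value.

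As long as this holds, every tilt has $|s|\le\varepsilon h$, and the tilts of one phase satisfy $\sum|s|\le5kh$. Consequently, over all phases so far,

$$\sum s^2\le5K\varepsilon kh^2\le kh^2. \tag{9}$$

The first reset has total slope $-\mu$, and $\mu\le kh$. At the end of phase $j$, we have $E'(c_j)\in[-\mu-2kh,-\mu]$. By (9), moving from $c_j$ to $c_{j+1}$ lowers $E'$ by at most $6\ell kh^2\le kh$. So $F'(c_{j+1})=E'(c_{j+1})\in[-\mu-3kh,-\mu]$. This completes the induction, and shows that all resets after the first have nonnegative slopes.

During window $j$ we have $F''\le4kh^2$ on $J_j$, by (9) and because there are at most $k$ hits at $c_j$. So $F'$ is within $4kh^2w\le h/64$ of $F'(c_j)$ there. Together with flatness, this verifies the hypothesis of Lemma 5, with $\Psi_i$ equal to the regularizer plus the cumulative cost at the start of the block.

*The regret.* Define

$$V(F)=\min_{x\in Q}\,(F(x)+\mu x),\qquad\Lambda=(\text{total payment so far})-V(F).$$

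After reset $j$, the minimum is attained at $c_j$. In the first reset the player pays at least $-2\mu$, so afterwards $\Lambda\ge-3\mu$.

All costs in window $j$ vanish at $c_j$, so $V$ is no larger after the window than before. A usable window therefore raises $\Lambda$ by at least $khw/2\ge1/1024$.

Now consider a tilt $f$ of positive slope in a later reset. Just before it, $F'(c_j)<-\mu$. Let $q>c_j$ be the smallest minimizer of $F(x)+\mu x$ on $Q$. The convex function $F+\rho_t$ is strictly decreasing on $[c_j,q]$, so $x_t\ge q$. Since $f$ is increasing,

$$V(F+f)-V(F)\le f(q)\le f(x_t).$$

Thus these resets do not lower $\Lambda$. At the end, $\Lambda\ge K/2048-3\mu$ and $\min_{\mathcal P}F\le V(F)+\mu/2$. □

*Proof of Theorem 4* For FTL, apply Lemma 7 with $\mu=0$, $w=\ell$ and $K=\lfloor T^{1/(r+2)}/16\rfloor$. It needs $\ell^{-(r+2)}\le T$ iterations.

For FTRL, take $K=\lfloor(T/2)^{1/(2r+1)}/16\rfloor$ and $w=h\ell$. Lemma 7 then needs $\ell^{-(2r+1)}\le T/2$ iterations and $\mu\le K/256$. Suppose the worst-case regret is at most $R=10^{-8}K$. By Lemma 10 (Appendix 1), all but $64R\le T/2$ of the regularizers are $\mu$-Lipschitz on $Q$, with $\mu=1088R$. Lemma 7 gives regret at least $K/2048-4\mu>R$, a contradiction. □

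## 4 The leader in higher dimension

The costs in this section depend on two coordinates $(z,y)$. Minimizing $\rho_t$ over the other coordinates gives a convex regularizer in the plane, so it suffices to prove the lower bounds for $n=2$. We allow costs $\varphi(u)$ in which $u$ is a maximum of affine functions. Lemma 11 (Appendix 1) replaces them by smooth ones.

### 4.1 FOLLOW THE REGULARIZED LEADER

**Theorem 8** *Let $n\ge2$ and let $T$ be sufficiently large. On $\mathcal F_1$, every sequence of regularizers has $\text{Regret}_T(\text{FTRL})\ge c\sqrt T$. The choice $\rho_t(\mathbf x)=\sqrt T\|\mathbf x\|^2$ attains $O(\sqrt T)$.*

On an interval the pushes had to be slow, because their curvature reached the unexplored region. In the plane, both pushes and hits can be made constant there. We confine the player to a short horizontal segment, called a *floor*, play Lemma 5 on it, and then raise the floor.

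*Proof* For the upper bound, strong convexity bounds each regularized gap $\Delta_t$ by $nG^2/(4\sqrt T)$, and the regularizer adds at most $n\sqrt T$.

For the lower bound, let $k$ be the largest multiple of $48$ such that $\Gamma=128k$ satisfies $\Gamma^2\le T/2$. Put $w=1/(256k)=1/(2\Gamma)$. Suppose the worst-case regret is at most $R=10^{-10}k$.

Present $z^2$ and $y^2$ in the first two iterations, and from then on treat these two costs as part of the regularizers. This changes the regret by at most $2$. By Lemma 10, in at least $T/2$ of the remaining iterations the regularizer is $\mu$-Lipschitz on $Q$ in the maximum norm, where $\mu\le10^{-6}k$. We use only those iterations, and present zero costs otherwise.

*The construction.* Let $J=[c-w,c+w]$, with $c\in[0,\frac14]$ to be chosen. For $0\le j\le\Gamma/4$, define

$$b_j=2jw,\qquad\mathbf q_j=(c,b_j),\qquad e_j(z,y)=\varphi((b_j-y)_+).$$

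First present $\Gamma$ copies of $\varphi((|z-c|-w)_+)$, $\Gamma$ copies of $\varphi(y_+)$, and $3\Gamma$ copies of $e_0$. Then, for $j=0,\dots,\Gamma/4-1$, do the following.

1. *Window.* Take $64k$ iterations. If the window is usable for the functions $\rho_t(\cdot,b_j)$, play $k$ blocks of Lemma 5 in its flat iterations, with $h=1$, $\varepsilon=\frac1{16}$ and
$$g_s(z,y)=\varphi\big(\max\{s(z-c)+b_j-y,\,-w\}\big).$$
2. *Lift.* Present $3\Gamma$ copies of $e_{j+1}$.

Choose $c$ by Lemma 6. The construction takes $5\Gamma+\frac78\Gamma^2\le T/2$ iterations.

**Claim 1** *The player is in $J\times\{b_j\}$ during window $j$, and in $B_j=J\times[b_j,b_{j+1}]$ during the following lift.*

*Proof* Let $\pi$ be the Euclidean projection onto the set in question. Take $\mathbf x$ outside the set but close to it, and put $d=\|\mathbf x-\pi(\mathbf x)\|_1$. Moving from $\mathbf x$ to $\pi(\mathbf x)$ lowers

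$$\Gamma\varphi((|z-c|-w)_+)+\Gamma\varphi(y_+)+3\Gamma e_j$$

by at least $\Gamma d$. Here we use $\varphi'\ge1$ on $[0,\infty)$ and $\varphi'\le\frac32$ on $[0,\frac14]$.

Window $j$ contains at most $\Gamma/4$ nonzero costs, and each rises by at most $2d$. The regularizer rises by at most $\mu d$. The cost $e_{j+1}$, which is present only during the lift, does not rise. The costs of earlier windows, and the $e_i$ with $i<j$, attain their global minima on all of $B_j$, so they do not rise either.

The objective therefore strictly decreases under $\pi$ near the set. By convexity, all its minimizers lie in the set. □

On $J\times\{b_j\}$, the costs of window $j$ equal $\varphi(s(z-c))$ and all earlier costs are constant. The window has $\sum s^2\le2k$, so the slope of the cumulative cost along the floor is within $4kw=\frac1{64}$ of its value at $c$. Lemma 5 therefore applies. In a usable window the player pays at least $kw/2$, while the cumulative cost at $\mathbf q_j$ does not change.

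**Claim 2** *Let $F$ be the cumulative cost before the lift that follows window $j$. During this lift the player pays at least $F(\mathbf q_{j+1})-F(\mathbf q_j)-kw/8$.*

*Proof* Let $V(i)=\min_{B_j}(F+ie_{j+1})$. Evaluating at $\mathbf q_j$ gives $V(i)\le F(\mathbf q_j)+3wi$. For $i\ge3\Gamma$, the function $F+ie_{j+1}$ is nonincreasing in $y$ on $B_j$ and constant on the top edge. So $V(i)=F(\mathbf q_{j+1})$ for these $i$.

Let $\mathbf x^{(i)}\in B_j$ be the point played after $i$ copies of $e_{j+1}$. The regularizer varies by at most $2w\mu$ on $B_j$, so $(F+ie_{j+1})(\mathbf x^{(i)})\le V(i)+2w\mu$. With $m=k/48$, it follows that

$$m\,e_{j+1}(\mathbf x^{(i)})\ge V(i+m)-V(i)-2w\mu .$$

Sum over $0\le i<3\Gamma$ and divide by $m$. The payment is at least

$$F(\mathbf q_{j+1})-F(\mathbf q_j)-3wm-\frac{6\Gamma w\mu}m .$$

Each of the last two terms is at most $kw/16$. □

Now track the player's total payment minus the cumulative cost at the center of the current floor. This difference is nonnegative before window $0$, because the initial costs are nonnegative and vanish at $\mathbf q_0$. A usable window adds at least $kw/2$. Since $e_{j+1}(\mathbf q_{j+1})=0$, a lift subtracts at most $kw/8$. The regret is therefore at least

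$$\frac\Gamma8\cdot\frac{kw}2-\frac\Gamma4\cdot\frac{kw}8-2=\frac k{64}-2>R .$$

By Lemma 11 a smooth sequence also has regret greater than $R$, a contradiction. □

### 4.2 FOLLOW THE LEADER

**Theorem 9** *Let $n\ge2$ and let $T$ be sufficiently large. On $\mathcal F_1$, $\text{Regret}_T(\text{FTL})\ge cT^{6/11}$.*

The floors of Theorem 8 occupy a single column. We now place them along a family of parabolas, where more of them fit. The price is that the force holding the player against the floor must be rotated slowly.

*Proof* Let $1/\theta$ be a large even integer. Put $\delta=\theta^5$, $k=1/(16\delta)$ and $\Gamma=2k$.

A floor is a pair $(v,b)$ with $v\in\theta\mathbb Z\cap[0,\frac12]$ and $b\in4\delta\mathbb Z\cap[0,\frac14)$. There are $\Theta(\theta^{-6})$ floors. Order them by their *layer* $\lfloor4b/\theta^2\rfloor$, then by $v$, then by $b$. For each floor, define

$$Y_v(z,y)=y-2vz+v^2,\qquad\mathbf q=(v,v^2+b),\qquad\mathbf q'=\mathbf q-\frac{2\delta}\theta(1,2v),$$

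$$e=\varphi((b-Y_v)_+),\qquad g_\pm=\varphi\big(\max\{\pm\tfrac\theta2(z-v)+b-Y_v,\,-\delta\}\big).$$

On the segment $[\mathbf q,\mathbf q']$ we have $Y_v=b$ and $g_\pm=\varphi(\pm\frac\theta2(z-v))$.

These three costs attain their global minima on the whole segment of every later floor $(\tilde v,\tilde b)$. If $\tilde v=v$, this follows from $\tilde b\ge b+4\delta$. Otherwise $d=|\tilde v-v|\ge\theta$ and $\tilde b\ge b-\theta^2/4$. Since $Y_v(\tilde{\mathbf q})=d^2+\tilde b$, on the later segment we have

$$\tfrac\theta2|z-v|+b-Y_v\le\frac{\theta d}2+\frac{\theta^2}4-d^2+\frac{4\delta}\theta\le-\frac{\theta^2}4+4\theta^4\le-\delta .$$

Begin with the costs $z^2$ and $y^2$. Let $E$ be the sum of these two costs and all tilts presented so far, and let $H$ be the norm of its constant Hessian. Put $\varepsilon=c_1\theta^4$, with $c_1>0$ a small constant. At each floor, do the following.

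1. Let $\mathbf p=\Gamma\nabla Y_v-\nabla E(\mathbf q)$ and $m=\lceil\|\mathbf p\|/\varepsilon\rceil$. Present $m$ copies of the tilt $\varphi(\mathbf p^\top(\mathbf x-\mathbf q)/m)$. Afterwards $\nabla E(\mathbf q)=\Gamma\nabla Y_v$, and $H$ has grown by at most $2\varepsilon\|\mathbf p\|$.
2. Present $\Gamma$ copies of $e$.
3. Present the pair $g_+,g_-$ a total of $k$ times.

We show by induction that $H\le\theta^2/(32\delta)$ throughout. This bound implies $H\le\Gamma$. While it holds, passing from $(v,\mathbf q)$ to the next floor $(\tilde v,\tilde{\mathbf q})$ requires

$$\|\mathbf p\|\le2\Gamma|\tilde v-v|+H\|\tilde{\mathbf q}-\mathbf q\|\le3\Gamma\|\tilde{\mathbf q}-\mathbf q\|.$$

The first floor requires $\|\mathbf p\|=\Gamma$. The path through the points $\mathbf q$ has length $O(1)$ for each of the $\theta^{-2}$ layers, so $\sum\|\mathbf p\|\le C\Gamma\theta^{-2}$. Hence $H\le2+2Cc_1\Gamma\theta^2$, which is at most $\theta^2/(32\delta)$ for small $c_1$ and $\theta$.

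Consider an iteration $t$ in which $g_+$ is presented, after $i<k$ complete pairs. The subdifferential of $F_{t-1}$ at $\mathbf q$ contains $(\Gamma-2i-\lambda\Gamma)\nabla Y_v$ for every $\lambda\in[0,1]$, and so it contains zero. By strict convexity, $\mathbf x_t=\mathbf q$.

Along $[\mathbf q,\mathbf q']$, the function $F_{t-1}$ is a quadratic with zero derivative at $\mathbf q$. Thus

$$F_{t-1}(\mathbf q')-F_{t-1}(\mathbf q)\le2k\delta^2+\frac H2\cdot\frac{8\delta^2}{\theta^2}\le\frac\delta4 .$$

Since $g_+(\mathbf q)=0$ and $g_+(\mathbf q')\le-\delta/2$, we get $\Delta_t\ge F_t(\mathbf q)-F_t(\mathbf q')\ge\delta/4$. By (1), each floor contributes at least $1/64$, so the regret is $\Omega(\theta^{-6})$.

The number of iterations is $O(\Gamma\theta^{-2}/\varepsilon+k\theta^{-6})=O(\theta^{-11})$. Choose $\theta$ of order $T^{-1/11}$, pad the sequence with zero costs, and apply Lemma 11. □

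## 5 Conclusions

The paraboloids in FOLLOW THE APPROXIMATE LEADER are needed for its regret bound. They have the same curvature everywhere, whereas the true costs can lose their curvature once the player moves. With bounded gradients, we determined the best regret of an exact leader with regularizers chosen in advance in every dimension. On an interval, we determined the regret of the unregularized leader for every order of smoothness.

Three questions remain open. The first is whether the factor $\log T$ in the regularized bound for $r\ge2$ is needed. The second is the exact exponent for $n\ge2$, both for FTL, where we prove only a lower bound, and for FTRL on smoother classes. The third is what can be achieved with random perturbations hidden from the adversary, which our lower bounds do not cover.

## Appendix 1 Reductions for regularized leaders

The first lemma shows that an algorithm with small regret cannot use steep regularizers often. The costs in its proof are $\frac1{32}$-exp-concave ridge functions with all derivatives bounded by $8$. We take $\alpha$ and $G$ so that the class contains them.

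**Lemma 10** *Let $n\le2$, and suppose FTRL has worst-case regret at most $R$, where $R\ge1$. Then in all but $64R$ iterations, $\rho_t$ is finite and $1088R$-Lipschitz on $Q$ in the maximum norm.*

*Proof* Let $m=\lfloor16R\rfloor+1\le17R$ and $S_t=\{\mathbf x:\rho_t(\mathbf x)\le\min\rho_t+16m\}$. For a corner $\mathbf v$ of $\mathcal P$, say that $t$ *avoids* $\mathbf v$ if $\|\mathbf x-\mathbf v\|_\infty>\frac14$ for all $\mathbf x\in S_t$.

Suppose $m$ iterations avoid the same corner $\mathbf v$. Present $(\mathbf v^\top(\mathbf v-\mathbf x))^2=\|\mathbf x-\mathbf v\|_1^2$ in these iterations, and zero in the others. The cumulative cost takes values in $[0,16m]$, so $\mathbf x_t\in S_t$. The player pays more than $m/16>R$, while $\mathbf v$ pays nothing. This is impossible, so at most $4(m-1)\le64R$ iterations avoid some corner.

In every other iteration, the convex set $S_t$ has a point within $\frac14$ of each corner, and hence contains $[-\frac34,\frac34]^n$. The convex function $\rho_t$ varies by at most $16m$ on this cube, so it is $64m$-Lipschitz on $Q$. □

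**Lemma 11** *For any FTRL algorithm, the regret on either of the sequences of Sect. 4 is a limit of regrets on sequences of $C^\infty$ ridge functions in $\mathcal F_1$, with absolute constants $\alpha$ and $G$.*

*Proof* After the first two iterations, every cost has the form $\varphi(\max_iu_i)$, where the $u_i$ are affine functions with bounded, parallel gradients. The maximum takes values in $[-\frac12,3]$. Replace it by $\eta\log\sum_ie^{u_i/\eta}$. For small $\eta>0$, this gives smooth, $\frac2{81}$-exp-concave ridge functions with uniformly bounded gradients. They converge uniformly to the original costs as $\eta\to0$.

The first two iterations are unchanged. For $t\ge3$, the original objective $F_{t-1}+\rho_t$ is lower semicontinuous and contains the term $z^2+y^2$, so its minimizer in $(z,y)$ is unique. By compactness, the minimizers of the modified objectives converge to it. The player's payments and $\min F_T$ therefore converge to their original values. □
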